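# High-Dimensional Dynamic Pricing under Sparse Changes: A Majority Threshold and Minimax Rates for Linear Demand with Well-Spaced Change-Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm sets prices for $T$ consumers whose demand follows an unknown $s$-sparse linear model in $\mathbb R^d$, with Gaussian noise, a scalar price sensitivity and at most $\Upsilon$ change-points. The best known regret bounds scale as $\sqrt{\Upsilon T}$. We determine how far this rate can be lowered when each change moves at most $r$ unknown coefficients, possibly including the price sensitivity. Suppose that at least $q$ coefficients have size at least $1/(2q)$ at all times, and that change-points are at least $L\le T/\Upsilon$ periods apart. If $2r\ge q$, the minimax regret is still $\Omega(\sqrt{\Upsilon T})$. If $2r<q$ and $L$ exceeds $\sqrt{T/\Upsilon}$ by a fixed polynomial in $s\log(Td)$, it is
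$$\sqrt T+\left(\frac{r^3\Upsilon^2T^3}{qL}\right)^{1/5},$$
up to logarithms and a factor $\{s/(q-2r)\}^{1/5}$. For $L\asymp T/\Upsilon$, the second term is $(r\Upsilon)^{3/5}T^{2/5}q^{-1/5}$. The upper bound uses unchanged coefficients to carry knowledge of the price sensitivity across change-points. Its policy knows the parameters of the class and is not computationally efficient. The lower bound uses moment matching to hide a steady drift of the optimal price inside a sequence of sparse changes.

## 1. Introduction

A firm that prices greedily learns how much it sells at its current prices, but not how sales would respond to other prices. It must therefore pay for price experiments. In a changing market, it is natural to expect that it must pay again after every change.

Zhao, Jiang, Yu and Chen (2023) make this precise for high-dimensional generalized linear demand. Their policy, CPDP, restarts whenever it detects a change and has regret $O(s\sqrt{\Upsilon T}\log(Td))$ under signal-to-noise and regularity conditions. They also prove a lower bound of order $\sqrt{\Upsilon T}/\log\Upsilon$. This is essentially the cost of $\Upsilon$ unrelated problems of length $T/\Upsilon$.

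That lower bound uses a model without features, in which the intercept and the slope move together. With many features, one event may affect only part of the model. A competitor may enter one region, or one consumer segment may lose interest. We ask whether earlier experiments then keep their value, even if the firm does not know which coefficients moved and the price sensitivity may be one of them.

For linear demand with well-spaced changes, they do so exactly when each change moves fewer than half as many coefficients as there are strong ones. Even then their value decays, at a rate that we identify.

### 1.1. List of Contributions

Our results concern linear Gaussian demand with at least $q$ strong coefficients, $r$-sparse changes and spacing $L$, as defined in Section 2. Put
$$\Psi=\left(\frac{r^3\Upsilon^2T^3}{qL}\right)^{1/5}.$$

- **A rate below $\sqrt{\Upsilon T}$.** Suppose that $2r<q$, that strong means at least $1/(2q)$, and that $L/\sqrt{T/\Upsilon}$ exceeds a fixed polynomial in $s\log(Td)$. Theorem 1 gives regret $\sqrt T+\{s/(q-2r)\}^{1/5}\Psi$, up to a logarithm. No minimal change size is needed. The policy knows the class parameters and uses exhaustive search.

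- **A matching lower bound.** For $r\le q$ and a weaker spacing condition, Theorem 2 shows that every policy has worst-case regret of order at least $\sqrt T+\Psi/(\log T)^{2/5}$. When $q\asymp s$ and $r\le q/3$, the bounds match in all parameters up to logarithms.

- **An exact threshold.** Theorem 3 shows that $\Omega(\sqrt{\Upsilon T})$ returns as soon as $2r\ge q$, for every spacing.

Section 2 sets up the problem, Section 3 describes the policy, and Section 4 states the regret bounds. Section 5 discusses limitations. Complete proofs are in the Appendix.

### 1.2. Related Literature

**Dynamic pricing with demand learning.** Uninformative prices cause the $\sqrt T$ regret of stationary pricing (Broder and Rusmevichientong 2012, Keskin and Zeevi 2014). Chai et al. (2024) exploit the fact that optimal contextual prices leave only one direction of the parameter unidentified, and obtain dimension-free stationary regret for long horizons. That geometry is our starting point. Our slope statistic follows the random price shocks of Nambiar et al. (2019).

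Changing demand is studied by Besbes and Zeevi (2011), Keskin and Zeevi (2017) and Zhao et al. (2023). The closest recent work is Jiang and Zhao (2026). For feature-dependent price sensitivity, they prove the minimax rate $\sqrt{d\Upsilon T}$ up to logarithms, without spacing conditions or knowledge of $\Upsilon$. The same dependence on $\Upsilon T$ holds in strongly convex bandit optimization (Liu et al. 2025). These results do not use sparsity of the changes. To our knowledge, both the rate $\Psi$ and the regret threshold are new.

**Statistical change-point detection.** Sparse changes are a standard model in high dimensions (Liu et al. 2021, Gao and Wang 2022, Cho and Li 2025). There the goal is to detect or locate a change from exogenous data. Here the design is chosen by the seller and is nearly singular, and sparsity restores identification. Our confidence set follows the multiscale principle of Frick et al. (2014).

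**Majority rules and non-smooth functionals.** Identification when fewer than half of the coordinates are corrupted is known for invalid instruments (Kang et al. 2016). Kotekal and Gao (2024) give sharp rates for a location parameter under such sparse shifts. These are static analogues of a single change in our model. Our moment matching follows Lepski et al. (1999) and Cai and Low (2011), and our random sparsification is Maurey's (see Pisier 1981). We combine these tools into a path of permanent changes that stays hidden under adaptive pricing.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_0$ for the number of non-zero entries. Intervals are sets of consecutive periods, and $\operatorname{av}_I$ is the average over $u\in I$. Constants $c,C>0$ may change between lines and depend only on $\sigma_l,\sigma_u$ below.

## 2. Problem Formulation

### 2.1. Model Setup

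In period $t$ the seller sees $z_t\in\mathcal Z=\{1\}\times[-1,1]^{d-2}$, posts $p_t\in[0,2]$, and observes
$$y_t=z_t^\top\alpha_t+\beta_tp_t+\epsilon_t=x_t^\top\theta_t+\epsilon_t .$$
Here $x_t=(z_t,p_t)$ and $\theta_t=(\alpha_t,\beta_t)\in\mathbb R^d$. The errors are i.i.d. $N(0,1)$ and independent of the covariates. This is the Gaussian case of the model of Zhao et al. (2023). The optimal price is $p_t^*=z_t^\top\gamma(\theta_t)$, where $\gamma(\theta)=-\alpha/(2\beta)$.

Fix integers $T\ge3$, $2\le q\le s\le d$, $r\ge1$, $\Upsilon\ge1$ and $1\le L\le T/\Upsilon$. Fix also $0<\nu\le1/(2q)$, and write $N=T/\Upsilon$.

**Assumption 1.** Each $\theta_t$ lies in the set $\Theta$ of vectors $\theta=(\alpha,\beta)$ such that:

1. $\|\theta\|_1\le5$, $\|\theta\|_0\le s$ and $\beta\le-1/2$;
2. $z^\top\gamma(\theta)\in[0,2]$ for all $z\in\mathcal Z$;
3. at least $q$ entries of $\theta$ are *strong*, meaning that $|\theta_j|\ge\nu$.

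The numerical constants are fixed for convenience. Under an $\ell_1$ bound, $1/q$ is the largest possible order of $\nu$.

**Assumption 2.** The $z_t$ are independent, and $\sigma_lI\preceq\mathbb E z_tz_t^\top\preceq\sigma_uI$ for constants $0<\sigma_l\le1\le\sigma_u$. Their law may vary with $t$.

A change-point of a path in $\Theta$ is a time $\tau$ with $\theta_{\tau+1}\ne\theta_\tau$. An interval contains this change if it contains both $\tau$ and $\tau+1$. A path of any length is *admissible* if its change-points $\tau_1<\tau_2<\cdots$ satisfy, with $\tau_0=0$,
$$\tau_k-\tau_{k-1}\ge L,\qquad \|\theta_{\tau_k+1}-\theta_{\tau_k}\|_0\le r .$$

**Assumption 3.** The path $(\theta_t)_{t\le T}$ is fixed in advance, is admissible, and has at most $\Upsilon$ change-points.

No coefficient has to stay constant, and the set of strong coefficients may vary over time.

### 2.2. Pricing Policies and Performance Metric

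A policy $\pi$ chooses $p_t$ from past observations, $z_t$ and private randomness. Its expected revenue loss against the optimal prices is
$$R_T^\pi=\sum_{t=1}^T|\beta_t|\,\mathbb E(p_t-p_t^*)^2 .$$
Let $R_T^*=\inf_\pi\sup R_T^\pi$, where the supremum is over environments satisfying Assumptions 1–3. The policy may depend on the parameters of this class.

## 3. The Feature-Anchored Dynamic Pricing Algorithm

Assume $2r<q$ throughout this section.

### 3.1. Algorithm Description

Consider a candidate parameter $\theta+(a,b)$. At the optimal prices it predicts the same demand as $\theta$ exactly when $a+b\gamma(\theta)=0$, that is, when
$$a=e\alpha/2,\qquad e=b/\beta .$$
Such a candidate has the same relative error $e/2$ in every non-zero entry of $\alpha$. Experiments are needed only to determine the scalar $e$.

Now let the truth and the candidate each undergo an $r$-sparse change. Since $2r<q$, some strong coefficient moves in neither. We call it an *anchor*. Its relative error is unchanged, so a candidate that still fits the sales data has the same $e$ as before. With noise, each such transfer loses some accuracy. The policy therefore pools experiments over a limited number $m$ of changes.

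Let $c_\lambda,c_\xi,c_Q\ge2$ be constants fixed in Appendix A, and put
$$w=1\vee\Big\lfloor\frac q{4r}\Big\rfloor,\quad G=\frac1{(q-2r)\nu^2},\quad \lambda=c_\lambda s\log(Td),\quad Q=c_QG^3\lambda,\quad \omega=\frac{G\lambda}{wL}.$$
One transfer will span up to $w$ changes and incur squared error of order $\omega$. Note that $G\ge1$, $rw\le s$, $w\ge q/(8r)$ and $q-2rw\ge(q-2r)/2$.

The policy has two further inputs: an experiment probability $\eta$ and a positive integer $M$. Set $m=Mw$. Let $\xi_t$ be i.i.d., equal to $\pm1$ with probability $\eta/2$ each, and zero otherwise.

For a path $\boldsymbol\vartheta=(\vartheta_1,\dots,\vartheta_t)$, let $\mathrm{RSS}_I(\boldsymbol\vartheta)=\sum_{u\in I}(y_u-x_u^\top\vartheta_u)^2$. An admissible path is *consistent* if, for every interval $I\subseteq[1,t]$:

- **(C1)** $\mathrm{RSS}_I(\boldsymbol\vartheta)\le\mathrm{RSS}_I(\boldsymbol\vartheta')+\lambda$ for all admissible $\boldsymbol\vartheta'$ with at most $w$ changes in $I$;
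- **(C2)** $\big|\sum_{u\in I}(\xi_uy_u-\eta\vartheta_{u,d})\big|\le c_\xi\big(\sqrt{\eta|I|\log T}+\log T\big)$.

Let $n_j(\boldsymbol\vartheta)$ be the length of the longest interval that ends at $t$ and contains at most $j$ changes of $\boldsymbol\vartheta$. Define the score
$$S(\boldsymbol\vartheta)=\frac Q{n_0(\boldsymbol\vartheta)}+\frac{\log T}{\eta\,n_m(\boldsymbol\vartheta)} .$$

> **Algorithm 1 (FADP).** Start from any $\widehat\theta_0\in\Theta$. For $t=1,\dots,T$:
>
> **A. Pricing.** If $\xi_t\ne0$, post $1+\xi_t$. Otherwise post $z_t^\top\gamma(\widehat\theta_{t-1})$.
>
> **B. Path fitting.** Choose a consistent path of length $t$ with the smallest score, breaking ties lexicographically. Let $\widehat\theta_t$ be its last element. If no path is consistent, set $\widehat\theta_t=\widehat\theta_{t-1}$.

Unlike CPDP, this policy learns from its exploitation periods and never restarts.

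### 3.2. Accuracy of the Path-Fitting Subroutine

Write $n_j(t)$ and $S_t$ for the values of $n_j$ and $S$ at the true path $(\theta_1,\dots,\theta_t)$.

**Proposition 1.** *Suppose that Assumptions 1–3 hold, $2r<q$, and*
$$M^2\omega\vee\frac{QM}L\le\eta\le\frac1{QM^2}.\tag{1}$$
*With probability at least $1-C/T$, we have $\|\widehat\theta_t-\theta_t\|^2\le C(S_t+\eta)$ for all $t\le T$.*

The large factor $1/\eta$ in $S_t$ is divided by a time span covering $m$ changes. Without anchors, it would be divided only by the time since the last change.

## 4. Theoretical Guarantees

### 4.1. Regret Analysis of FADP

**Theorem 1.** *Suppose that Assumptions 1–3 hold, $2r<q$ and $L\ge Q^6\sqrt{T/\Upsilon}$. Run FADP with*
$$M=\Big\lceil\Big(\frac{\log^2T}{Nw\omega^2}\Big)^{1/5}\Big\rceil,\qquad\eta=M^2\omega\vee\frac{\log T}{\sqrt T}.$$
*Then*
$$R_T^\pi\le C\sqrt T\log T+C\Big\{\frac s{(q-2r)(q\nu)^2}\Big\}^{1/5}\Psi\log(Td).$$

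**A Sketch of Proofs.** For this sketch, ignore logarithms and treat $s$ and $\nu$ as constants.

*Step 1: One transfer.* On an interval with few changes, anchors force the relative slope error of a consistent path to be nearly constant.

*Step 2: A chain of transfers.* Overlapping intervals show that this error varies by $O(m/\sqrt L)$ across $m$ changes. Condition (C2) fixes its average level. An induction accounts for the fact that past prices were only approximately optimal.

*Step 3: Balancing.* The regret is of order $\eta T+(1+\Upsilon/m)/\eta+Tm^2/L$. Optimizing over $\eta$ and $m$ gives the result.

### 4.2. Minimax Lower Bounds on the Regret

Step 2 lets the $m$ transfer errors add up. One might hope that a better estimator would make them cancel, giving $\sqrt{m/L}$ and a smaller regret. The next theorem rules this out.

**Theorem 2.** *There is an absolute constant $c_L$ such that, if $r\le q$ and $L\ge c_Lq^2(\log T)^3\sqrt{T/\Upsilon}$, then*
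$$R_T^*\ge c\Big\{\sqrt T+\frac{\Psi}{(\log T)^{2/5}}\Big\}.$$
*If also $r\ge2$ and $q\ge3$, the bound remains valid when every change has Euclidean size at least $1/4$ and the seller is told the change-points in advance.*

The instances in the second statement satisfy the signal-to-noise condition of Zhao et al. (2023, Assumption 3) once $L$ is a large multiple of $\sqrt T+s\log(Td)$. So the obstacle persists even when change detection is easy.

**Theorem 3.** *If $2r\ge q$, then $R_T^*\ge c\sqrt{\Upsilon T}$ for every $L\le T/\Upsilon$.*

Combining Theorems 1 and 2 gives the following.

**Corollary 1.** *Let $q\ge s/2$, $r\le q/3$, $\nu=1/(2q)$ and $L=\lfloor T/\Upsilon\rfloor$. If $T/\Upsilon\ge C\{s^4\log(Td)\}^{12}$, then, up to logarithmic factors in $Td$,*
$$R_T^*\asymp\sqrt T+(r\Upsilon)^{3/5}\,T^{2/5}\,s^{-1/5}.$$

Indeed, here $G\le12q$ and $Q\le Cs^4\log(Td)$, so both spacing conditions hold. We note three consequences.

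- In the setting of Corollary 1, up to $s^{1/3}T^{1/6}/r$ changes leave the regret at its stationary order $\sqrt T$, up to logarithms.
- In the same setting and for fixed $r$, the cost of non-stationarity decreases as the number of relevant features grows.
- A spacing condition is necessary. Let $L_0=\lceil c_Lq^2(\log T)^3\sqrt N\rceil$, and suppose $r\le q$ and $L\le L_0\le N$. The class grows as $L$ decreases, so Theorem 2 at $L_0$ gives $R_T^*\ge c(r/q)^{3/5}\sqrt{\Upsilon T}/\log T$.

## 5. Conclusion and Discussion

For linear demand with well-spaced sparse changes, the rate $\sqrt{\Upsilon T}$ can be improved exactly when $2r<q$, and $\Psi$ is the limit of the improvement. This is compatible with earlier lower bounds, which allow unrestricted changes.

FADP is an information-theoretic construction. We have not obtained an efficient version or one that adapts to unknown $(\Upsilon,L,r)$. The power of $s\log(Td)$ in the spacing condition is large and has not been optimized. Other link functions also need a separate analysis. Under the Poisson link, for example, the optimal price does not depend on the features, so they cannot serve as anchors in the same way.

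## References

Besbes O, Zeevi A (2011). On the minimax complexity of pricing in a changing environment. *Oper. Res.* 59.

Broder J, Rusmevichientong P (2012). Dynamic pricing under a general parametric choice model. *Oper. Res.* 60.

Cai TT, Low MG (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Chai J, Duan Y, Fan J, Wang K (2024). Localized exploration in contextual dynamic pricing achieves dimension-free regret. arXiv:2412.19252.

Cho H, Li H (2025). Covariance scanning for adaptively optimal change point detection in high-dimensional linear models. arXiv:2507.02552.

Frick K, Munk A, Sieling H (2014). Multiscale change point inference. *J. R. Stat. Soc. B* 76.

Gao F, Wang T (2022). Sparse change detection in high-dimensional linear regression. arXiv:2208.06326.

Jiang F, Zhao Z (2026). On non-stationary dynamic pricing: Adaptivity and optimality. arXiv:2607.24115.

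Kang H, Zhang A, Cai TT, Small DS (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *J. Amer. Statist. Assoc.* 111.

Keskin NB, Zeevi A (2014). Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Oper. Res.* 62.

Keskin NB, Zeevi A (2017). Chasing demand: Learning and earning in a changing environment. *Math. Oper. Res.* 42.

Kotekal S, Gao C (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Lepski O, Nemirovski A, Spokoiny V (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Liu H, Gao C, Samworth RJ (2021). Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.* 49.

Liu X, Baudry D, Zimmert J, Rebeschini P, Akhavan A (2025). Non-stationary bandit convex optimization: A comprehensive study. arXiv:2506.02980.

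Nambiar M, Simchi-Levi D, Wang H (2019). Dynamic learning and pricing with model misspecification. *Management Sci.* 65.

Pisier G (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Zhao Z, Jiang F, Yu Y, Chen X (2023). High-dimensional dynamic pricing under non-stationarity: Learning and earning with change-point detection. arXiv:2303.07570.

# Appendix

## A. Proof of Proposition 1

Constants $c,C$ in this section do not depend on $c_Q$. On $\Theta$ we have $\beta\in[-5,-1/2]$ and $\|\gamma\|\le5$, and $\gamma$ is Lipschitz with an absolute constant. An interval of length at most $jL$ contains at most $j$ changes of an admissible path. Hence $n_j\ge t\wedge jL$.

Put $\widehat\gamma_u=\gamma(\widehat\theta_{u-1})$ and $\rho_u=\|\widehat\gamma_u-\gamma(\theta_u)\|$. Given an admissible path $\boldsymbol\vartheta$, write
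$$D_u=\vartheta_u-\theta_u=(a_u,b_u),\qquad e_u=b_u/\beta_u,\qquad g_u=\|a_u+b_u\widehat\gamma_u\|.$$
Then
$$\|D_u\|\le g_u+6|b_u|.\tag{A.1}$$
Call an interval *quiet* if it contains at most $w$ changes of $\boldsymbol\vartheta$ and at most $w$ true changes.

### A.1. Deviation bounds

**Lemma A.1.** *For suitable absolute constants $c_\lambda,c_\xi$, there is an event $\mathcal A$ of probability at least $1-C/T$ on which the following holds. The true path is consistent at all times. Every consistent path satisfies, for all quiet $J$ and all intervals $I$,*
$$\sum_{u\in J}\big(g_u^2+\eta\|D_u\|^2\big)\le C\lambda,\qquad(\operatorname{av}_Ib_u)^2\le\frac{C\log T}{\eta|I|}.\tag{A.2}$$

**Proof.** Let $\mathbb E_u$ condition on everything before $z_u$ is drawn, and put $\Gamma_u=\mathbb E_ux_ux_u^\top$. Fix $I$ and a deterministic path with $\|\vartheta_u\|_1\le5$. Put $f_u=x_u^\top D_u$, so that $|f_u|\le20$. Integrating out $\epsilon_u$ gives
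$$\mathbb E_u\exp\{-(f_u^2-2\epsilon_uf_u)/4\}=\mathbb E_u\exp(-f_u^2/8)\le\exp(-D_u^\top\Gamma_uD_u/500).$$
Iterate this bound and apply Markov's inequality. With probability at least $1-\exp(-x)$,
$$\mathrm{RSS}_I(\boldsymbol\vartheta)-\mathrm{RSS}_I(\boldsymbol\theta)\ge\frac1{125}\sum_{u\in I}D_u^\top\Gamma_uD_u-4x .$$

On $I$, an admissible path with at most $w$ changes is described by at most $w$ times and at most $s+rw\le2s$ pairs consisting of a coordinate and a value. Round these values toward zero to multiples of $1/(sT^2)$. This leaves at most $(Td)^{Cs}$ choices of interval and path. On the event $\max_u|\epsilon_u|\le T$, rounding changes each side of the last display by $O(1)$.

A union bound therefore gives that display, with $\lambda$ in place of $4x$, simultaneously for all $I$ and all such paths. The failure probability is at most $C/T$. In particular, the truth satisfies (C1).

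If $J$ is quiet, the truth is a permitted competitor in (C1). Hence a consistent path has $\sum_JD_u^\top\Gamma_uD_u\le250\lambda$. Moreover,
$$D_u^\top\Gamma_uD_u\ge(1-\eta)\sigma_lg_u^2+\eta b_u^2 .$$
Since $\eta\le1/2$, this and (A.1) give the first bound in (A.2).

The variables $\xi_uy_u$ are independent, have mean $\eta\beta_u$, and satisfy $\mathbb E|\xi_uy_u|^k\le\eta\,k!\,C^k$. By Bernstein's inequality and a union bound, the truth satisfies (C2) on all intervals with probability at least $1-1/T$. Any consistent path then has $|\operatorname{av}_Ib_u|\le2c_\xi(\sqrt x+x)$, where $x=\log T/(\eta|I|)$. Since $|b_u|\le5$, the second bound follows. ∎

For the rest of this section we work on $\mathcal A$.

### A.2. Anchors

**Lemma A.2.** *There is a constant $\chi_0\in(0,1]$ with the following property. For each consistent path and quiet interval $J$, there are numbers $A_J$ and $e_J$ such that:*

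*(i) $A_J\le\|D_u\|\le C\sqrt G(g_u+A_J)$ for all $u\in J$.*

*(ii) If $O\subseteq J$ is an interval and $G(\operatorname{av}_O\rho_u^2)^{1/2}\le\chi\le\chi_0$, then*
$$\operatorname{av}_O|e_u-e_J|\le C\Big(\sqrt{G\lambda/|O|}+\chi|e_J|\Big).$$

**Proof.** Let $F$ be the set of coordinates that are constant on $J$ in both paths. It omits at most $2rw$ coordinates. Put $A_J=\|(D_u)_F\|$, which does not depend on $u\in J$ and is at most $\|D_u\|$. We claim that, for some $e_J$ and all $u\in J$,
$$|b_u|\le C\sqrt G(g_u+A_J),\qquad|e_u-e_J|\le C\sqrt G(g_u+|b_u|\rho_u).\tag{A.3}$$

If $F$ contains the price coordinate, then $|b_u|\le A_J$ and $e_u$ is constant, so (A.3) holds.

Otherwise $F$ consists of coordinates of $\alpha$. It contains at least $q-2rw\ge(q-2r)/2$ strong coordinates of every element of $\Theta$. Write $\alpha_F$ and $a_F$ for the constant restrictions of $\alpha_u$ and $a_u$ to $F$. Then both $\|\alpha_F\|$ and $\|(\widehat\gamma_u)_F\|$ are at least $c/\sqrt G$.

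The first claim now follows from $|b_u|\,\|(\widehat\gamma_u)_F\|\le g_u+A_J$. For the second, put $e_J=2\langle a_F,\alpha_F\rangle/\|\alpha_F\|^2$. Projection onto $\alpha_F$ gives
$$\tfrac12|e_u-e_J|\,\|\alpha_F\|\le\|a_F-e_u\alpha_F/2\|=\|(a_u+b_u\gamma(\theta_u))_F\|\le g_u+|b_u|\rho_u .$$
This proves (A.3), and (A.1) then gives (i).

For (ii), let $X=\operatorname{av}_O|e_u-e_J|$ and $\bar g^2=\operatorname{av}_Og_u^2\le C\lambda/|O|$. Substitute the first bound of (A.3) into the second and use Cauchy–Schwarz:
$$X\le C\sqrt G\,\bar g+C\chi(\bar g+A_J).$$
By (A.1), $A_J\le\operatorname{av}_O\|D_u\|\le\bar g+C(|e_J|+X)$. For small $\chi_0$, the resulting multiple of $X$ can be absorbed on the left. ∎

### A.3. A preliminary error bound

At time $t$, let $\boldsymbol\vartheta$ be the selected path. Put $\ell=n_0(t)\wedge n_0(\boldsymbol\vartheta)$ and $n=n_m(t)\wedge n_m(\boldsymbol\vartheta)$, so $\ell\le n$. The truth is consistent, so $S(\boldsymbol\vartheta)\le S_t$ and
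$$Q/\ell\le S_t,\qquad\log T/(\eta n)\le S_t.\tag{A.4}$$

We will pass from estimation errors to $\rho_u$ as follows. If $n_0(u)=1$, we use $\rho_u\le10$. If $n_0(u)\ge2$, then
$$\rho_u\le C\|\widehat\theta_{u-1}-\theta_{u-1}\|,\qquad n_j(u-1)\ge n_j(u)/2\ \text{ for all }j.\tag{A.5}$$

**Lemma A.3.** *For all $u$,*
$$\rho_u^2\le CG\lambda\Big\{\frac1{n_0(u)}+\frac1{\eta(u\wedge L)}\Big\}.$$

**Proof.** At time $t$, the last $t\wedge L$ periods form a quiet interval $J$. By (A.2), $A_J^2\le C\lambda/\{\eta(t\wedge L)\}$. On the last $\ell\wedge L$ periods we have $D_u=D_t$. Averaging the square of Lemma A.2(i) over these periods gives
$$\|D_t\|^2\le CG\lambda\Big\{\frac1\ell+\frac1{\eta(t\wedge L)}\Big\}.$$
By (A.4) and $Q\ge\log T$, we have $1/\ell\le1/n_0(t)+1/\{\eta(t\wedge L)\}$. Now apply (A.5). ∎

### A.4. The chain of transfers

We prove $\|\widehat\theta_t-\theta_t\|^2\le C_*(S_t+\eta)$ by induction on $t$. The constant $C_*\ge100$ is chosen first and $c_Q$ afterwards. Constants $C$ depend on neither.

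If $t\le L$, both paths are constant. Then (A.1) and (A.2) give $\|D_t\|^2\le C\{\lambda/t+\log T/(\eta t)\}\le CS_t$. If $\ell<Q$, then $S_t>1$ and the claim follows from $\|D_t\|\le10$. So assume $t>L$ and $\ell\ge Q$. Then $n\ge L$.

**Step 1: A cover by quiet intervals.** Let $I$ consist of the last $\lceil n/2\rceil$ periods, and put $W=\lfloor wL/2\rfloor$. Let $J_1$ be the longest quiet subinterval of $I$ that ends at $t$.

If $J_i$ does not reach the left end of $I$, let $O_i$ be its first $W$ periods. Let $J_{i+1}$ be the longest quiet subinterval of $I$ with the same right end as $O_i$. Stop at the first interval $J_k$ that reaches the left end of $I$.

For $i<k$, maximality implies that $|J_i|\ge wL\ge2W$ and that $J_i$ contains $w$ changes of one of the paths. It follows that $O_i\subseteq J_i\cap J_{i+1}$ and that $J_{i+2}$ lies strictly to the left of $J_i$. Thus the intervals cover $I$, and each period is covered at most twice.

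The two paths have at most $2Mw$ changes in $I$ in total. Therefore
$$k\le4M+1\le5M,\qquad k\le1+\frac{2|I|}{wL}\le\frac{3t}L.\tag{A.6}$$
All the $J_i$ and $O_i$ have length at least $L/3$.

**Step 2: Past prices were accurate enough.** By the induction hypothesis and (A.5), $\rho_u^2\le CC_*(S_u+\eta)$ for $u\le t$.

Let $O\subseteq I$ be an interval of length at least $L/3$. It meets at most $7|O|/L$ true segments, so $\operatorname{av}_O\{1/n_0(u)\}\le C\log T/L$. Every $u\in I$ exceeds $t/2$, so (A.6) gives $n_m(u)\ge(t\wedge ML)/2\ge kL/10$. Hence
$$k^2G^2\operatorname{av}_O\rho_u^2\le CC_*G^2\Big(\frac{M^2Q\log T}L+\frac{M\log T}{\eta L}+M^2\eta\Big).$$

Condition (1) implies $L\ge Q^2M^3$, and it bounds each term in parentheses by $\log T/Q$. The right side is thus at most $CC_*/c_Q$. Given any constant $\chi_1\in(0,\chi_0]$, a large $c_Q$ makes Lemma A.2(ii) applicable with $\chi=\chi_1/k$ on every $J_i$ and $O_i$.

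**Step 3: Chaining.** Let $e^*$ be a member of $\{e_{J_1},\dots,e_{J_k}\}$ with the largest absolute value. Apply Lemma A.2(ii) on $O_i$, once for $J_i$ and once for $J_{i+1}$:
$$|e_{J_i}-e_{J_{i+1}}|\le C\big(\sqrt\omega+\chi_1|e^*|/k\big).$$
Summing gives $|e_{J_i}-e^*|\le C(M\sqrt\omega+\chi_1|e^*|)$ for every $i$.

Next apply the lemma with $O=J_i$. By Cauchy–Schwarz and $\sum_i|J_i|\le2|I|$,
$$\frac1{|I|}\sum_i\sum_{u\in J_i}|e_u-e_{J_i}|\le C\Big(\sqrt{G\lambda k/|I|}+\chi_1|e^*|\Big).$$
By (A.6), $G\lambda k/|I|\le2G\lambda/n+2\omega$. Also $G\lambda/n\le S_t$ by (A.4), and $M^2\omega\le\eta$ by (1). Combining these bounds,
$$\operatorname{av}_I|e_u-e^*|\le C\big(\sqrt{S_t+\eta}+\chi_1|e^*|\big).$$

Since $b_u=\beta_ue_u$ and $\beta_u\in[-5,-1/2]$,
$$|e^*|/2\le|\operatorname{av}_Ib_u|+5\operatorname{av}_I|e_u-e^*|.$$
The first term on the right is at most $C\sqrt{S_t}$, by (A.2) and (A.4). Choose $\chi_1$ small enough to absorb the multiple of $|e^*|$. This yields $|e^*|\le C\sqrt{S_t+\eta}$.

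**Step 4: The current segment.** Let $O_0\subseteq J_1$ be the last $\lceil\ell/2\rceil$ periods. On $O_0$ we have $D_u=D_t$, $e_u=e_t$, $n_0(u)\ge Q/2$ and $u\wedge L\ge L/2$.

Since $\eta L\ge Q$, Lemma A.3 gives $G^2\rho_u^2\le CG^3\lambda/Q\le\chi_0^2$ on $O_0$, for large $c_Q$. Lemma A.2(ii) then yields $|e_t|\le C(|e^*|+\sqrt{G\lambda/\ell})$. By (A.1), (A.2) and (A.4),
$$\|D_t\|^2\le C(\lambda/\ell+e_t^2)\le C(S_t+\eta).$$
The last constant does not depend on $C_*$ or $c_Q$. Taking $C_*$ at least this large closes the induction. ∎

## B. Proof of Theorem 1

Write $M=\lceil M_0\rceil$, where
$$M_0^5=\frac{w\log^2T}{G^2\lambda^2}\cdot\frac{L^2}N .$$
The first factor lies in $[Q^{-2},1]$. From $Q^6\sqrt N\le L\le N$ we obtain
$$T\ge L\ge Q^{12},\qquad Q^2\le M_0\le L^{1/5},\qquad M\le2M_0 .$$

We check (1). Since $\omega\ge1/L$, we have $\eta\ge M^2\omega\ge QM/L$. If $c_Q$ is large, then so is $T$, and
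$$M^4\omega\le16QL^{-1/5}\le\frac1Q,\qquad\frac{M^2\log T}{\sqrt T}\le\frac{4\log T}{T^{1/10}}\le T^{-1/12}\le\frac1Q .$$
So $M^2\eta\le1/Q$, and Proposition 1 applies.

Experiments cost at most $C\eta T$ in expectation. Since $z_t$ is independent of $\widehat\theta_{t-1}$, greedy pricing in period $t$ costs at most $5\sigma_u\mathbb E\rho_t^2$. By Proposition 1 and (A.5), this is at most $C(S_t+\eta+1/T)$.

Cutting the horizon at every change-point gives $\sum_t1/n_0(t)\le C\Upsilon\log T$. Cutting it at every $m$th change-point gives $\sum_t1/n_m(t)\le C(1+\Upsilon/m)\log T$. Therefore
$$R_T^\pi\le C\Big\{\eta T+\Upsilon Q\log T+\Big(1+\frac\Upsilon{Mw}\Big)\frac{\log^2T}\eta\Big\}\le C\big(\sqrt T\log T+TM_0^2\omega\big).$$
The last step uses the definition of $M_0$ and the bound $\Upsilon Q\log T\le TQ^2/L\le TM_0^2\omega$. Finally,
$$TM_0^2\omega=\Big(\frac{G\lambda\,\Upsilon^2T^3\log^4T}{w^3L}\Big)^{1/5}.$$
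Substituting $G$, $\lambda$ and $w\ge q/(8r)$ completes the proof. ∎

## C. Proofs of Theorems 2 and 3

The symbols $M$ and $n$ are redefined in this section. Let the non-constant entries of $z_t$ be independent random signs, so that $\mathbb Ez_tz_t^\top=I$. Define
$$\gamma^0=\Big(1,\underbrace{\tfrac1{2q},\dots,\tfrac1{2q}}_{q-2},0,\dots,0\Big),\qquad\theta^0=(2\gamma^0,-1),\qquad v=(-\gamma^0,1).$$
Then $\|\gamma^0\|_1\le3/2$, $\|v\|_1\le5/2$ and $\|v\|\le3/2$.

For $D=(a,b)$ put $\Lambda D=a+b\gamma^0$, and note that $\Lambda v=0$. Direct calculation gives
$$x^\top(\theta^0+D)=x^\top\theta^0+z^\top\Lambda D+b(p-z^\top\gamma^0),\tag{C.1}$$
$$\gamma(\theta^0+D)-\gamma^0=\frac{a+2b\gamma^0}{2(1-b)}.\tag{C.2}$$

Call $D$ *small* if it is supported on the $q$ non-zero coordinates of $\theta^0$, $\|D\|_1\le1/8$, and $|D_j|\le1/(2q)$ for $2\le j\le q-1$. In that case (C.2) has $\ell_1$-norm at most $1/4$, and $\theta^0+D\in\Theta$.

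### C.1. A testing lemma

**Lemma C.1.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Consider an epoch of at most $3H$ periods with $\theta_t=\theta^0+D_t$. Let $\Pi_+,\Pi_-$ be priors on sequences of small $D_t$, and suppose that $H\kappa^4\le c_0$ and:*

*(a) $\|D_t\|\le2\kappa$ throughout the epoch;*

*(b) for a fixed number $\bar\gamma$ and a fixed set of $H$ periods, $\pm\{\gamma_1(\theta_t)-\bar\gamma\}\ge\kappa/10$ under $\Pi_\pm$;*

*(c) the two laws of $(z_t,\ z_t^\top\Lambda D_t+\epsilon_t)_t$ are within total variation distance $1/4$.*

*Then the Bayes regrets of any policy in the epoch satisfy $R_++R_-\ge H\kappa^2/400$.*

**Proof.** We may assume $R_++R_-\le H\kappa^2$. Let $\mathbb P_\pm$ be the laws of the seller's observations and random seed. Let $\widetilde{\mathbb P}_\pm$ be the corresponding laws when the last term of (C.1) is deleted from the demand.

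In this modified model, the whole interaction can be simulated from the data in (c). Hence $\mathrm{TV}(\widetilde{\mathbb P}_+,\widetilde{\mathbb P}_-)\le1/4$. Convexity and the chain rule for relative entropy, followed by (a) and (C.2), give
$$\mathrm{KL}(\mathbb P_\pm\|\widetilde{\mathbb P}_\pm)\le\frac12\mathbb E_\pm\sum_tb_t^2(p_t-z_t^\top\gamma^0)^2\le C\kappa^2(R_\pm+H\kappa^2)\le Cc_0 .$$
For small $c_0$, Pinsker's inequality yields $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/2$.

Let $\bar p_t$ be the posted price averaged over $z_t$, with the past and the seed held fixed. Since $\mathbb Ez_t=(1,0,\dots,0)$, Jensen's inequality bounds the regret in period $t$ below by $\frac12\mathbb E\{\bar p_t-\gamma_1(\theta_t)\}^2$. So each period in (b) contributes at least
$$\frac{\kappa^2}{200}\big\{\mathbb P_+(\bar p_t\le\bar\gamma)+\mathbb P_-(\bar p_t>\bar\gamma)\big\}\ge\frac{\kappa^2}{400}$$
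to $R_++R_-$. ∎

Below, different epochs use independent fair signs and independent draws from $\Pi_\pm$. The lemma applies to each epoch conditionally on its past, so the lower bounds add.

### C.2. Proof of Theorem 3

Split $v=v'+v''$ into two vectors with disjoint supports of size at most $\lceil q/2\rceil$. Let $\Pi_\pm$ be the point masses on the constant sequences $D_+=\kappa v'$ and $D_-=-\kappa v''$ of length $H$. Take $\kappa=(c_0/H)^{1/4}/20$.

Both vectors are small and satisfy (a). Since $D_+-D_-=\kappa v$, we have $\Lambda D_+=\Lambda D_-$, which gives (c).

For (b), consider the first coordinate of (C.2). The two numerators differ by $\kappa$ and are at most $2\kappa$ in absolute value. Also $|b|\le\kappa\le1/20$. The two values of $\gamma_1$ therefore differ by at least $\kappa/5$, and their midpoint serves as $\bar\gamma$. Each epoch thus costs at least $c\sqrt H$.

Taking $H=T$ uses no change-point. It shows that, for all parameter values,
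$$R_T^*\ge c\sqrt T.\tag{C.3}$$
This settles the case $\Upsilon=1$.

For $\Upsilon\ge2$, take $H=\lfloor N\rfloor\ge L$ and $\lfloor\Upsilon/2\rfloor$ epochs. Precede each epoch by $H$ periods at $\theta^0$, and keep the last parameter until time $T$. There are at most $\Upsilon$ changes, each moving at most $\lceil q/2\rceil\le r$ coordinates. The regret is at least $c\Upsilon\sqrt H\ge c\sqrt{\Upsilon T}$. ∎

### C.3. Moment matching

**Lemma C.2.** *For each integer $K\ge1$ there is a random variable $B\in[-1,1]$ with $\mathbb EB=1/K$ and the following property. If $B,U,Z$ are independent, $\mathbb EU=0$, $\|U\|\le1$ and $Z$ is a standard Gaussian vector, then*
$$\mathrm{TV}(Z+BU,\ Z-BU)\le(K!)^{-1/2}.$$

**Proof.** Bernstein's polynomial inequality states that $|f'(0)|\le K\sup_{[-1,1]}|f|$ when $f$ has degree at most $K$. By the Hahn–Banach and Riesz theorems, there is a signed measure on $[-1,1]$ of total variation at most one that represents $f\mapsto f'(0)/K$ on these polynomials.

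Add its positive part to the reflection of its negative part, and place any remaining mass at zero. This gives a probability law with the same odd moments. Thus $\mathbb EB=1/K$, and $\mathbb EB^j=0$ for odd $j$ with $3\le j\le K$.

Let $f_\pm$ be the densities of $Z\pm BU$ relative to the law of $Z$, and let $(B',U')$ be an independent copy of $(B,U)$. Gaussian integration gives
$$\mathbb E\{f_+(Z)-f_-(Z)\}^2=4\,\mathbb E\sinh(BB'\langle U,U'\rangle)=4\sum_{j\text{ odd}}\frac{(\mathbb EB^j)^2\,\mathbb E\langle U,U'\rangle^j}{j!}.$$
The term $j=1$ vanishes because $\mathbb EU=0$. The other terms with $j\le K$ vanish by the choice of $B$. The right side is therefore at most $4\sum_{j>K}1/j!\le4/K!$, and Cauchy–Schwarz completes the proof. ∎

### C.4. Proof of Theorem 2

**Step 1: Parameters.** Put
$$h=\lceil q/r\rceil,\qquad K=\lceil\log T\rceil,\qquad\delta=\frac1{8\sqrt{hL}},\qquad M=\Big\lfloor\Big(\frac{c_0K^4hL^2}{q^4N}\Big)^{1/5}\Big\rfloor,$$
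$$n=Mrh,\qquad\kappa=\frac{n\delta}K,\qquad H=Mh\lfloor N\rfloor,\qquad E=\Big\lfloor\frac\Upsilon{5Mh}\Big\rfloor .$$
For large $c_L$, the spacing condition gives $n\ge M\ge2\cdot10^5K^2$ and $H\ge L\ge c_L^2q^4$. Since $q\le rh\le2q$, substitution gives
$$H\kappa^4\le c_0,\qquad\kappa\le\frac1{16q},\qquad T\kappa^2\ge c\,\Psi K^{-2/5}.\tag{C.4}$$

If $E=0$, then $H\ge T/10$, so $T\kappa^2\le C\sqrt T$ and (C.3) proves the theorem. Assume from now on that $E\ge1$. Then $n\le q\Upsilon\le T^2$.

**Step 2: A random walk with sparse steps.** Choose a coordinate $j$ with probability $|v_j|/\|v\|_1$. Let $V$ equal $\|v\|_1\operatorname{sign}(v_j)$ in that coordinate and zero elsewhere. Then
$$\|V\|_0=1,\qquad\mathbb EV=v,\qquad\mathbb E\Lambda V=0,\qquad\|V\|\le5/2,\qquad\|\Lambda V\|_1\le4 .$$
Let $B_1,\dots,B_n$ be copies of the variable in Lemma C.2 and $V_1,\dots,V_n$ copies of $V$, all independent.

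A *slot* consists of $L$ periods, and the parameter moves only at the start of a slot. An epoch starts from $D=0$ and runs through $M$ blocks of $2h$ slots. Each block has two halves.

- Each of the first $h$ slots adds the next $r$ of the steps $\pm\delta B_kV_k$ to $D$. The sign is that of the epoch.
- In the last $h$ slots, each of $a_1,\dots,a_{q-1}$ is *refreshed* once, by adding an independent $N(0,64\delta^2)$ variable. This happens in a fixed order, with at most $r$ coordinates per slot.

The epoch ends by holding $D$ fixed for $H$ periods, so its length is at most $3H$. The refreshes prevent later observations from revealing an earlier step precisely.

**Step 3: The sign is hidden.** Condition on the covariates. For block $i$, let $X^{(i)}$ be the sum of its vectors $\pm\delta B_k\Lambda V_k$, and let $\zeta^{(i)}$ be its vector of refreshes. Both are supported on the first $q-1$ coordinates.

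For $t$ in a block, let $X_t$ be the sum of that block's vectors $\pm\delta B_k\Lambda V_k$ so far, with the coordinates already refreshed in that block set to zero. In the holding phase put $X_t=0$. Then $\Lambda D_t-X_t$ is a fixed function of the vectors $X^{(i)}+\zeta^{(i)}$.

The data in Lemma C.1(c) are therefore a function, the same for both signs, of
$$Y=\Big(\big(z_t^\top X_t+\epsilon_t\big)_t,\ \Big(\frac{X_j^{(i)}+\zeta_j^{(i)}}{8\delta}\Big)_{i\le M,\ j<q}\Big)=Z\pm\sum_{k=1}^nB_kU_k .$$
Here $Z$ is standard Gaussian and $U_k$ is a fixed linear function of $\Lambda V_k$. In particular, $\mathbb EU_k=0$.

In the first group of coordinates, $U_k$ has at most $2hL$ non-zero entries, each at most $4\delta$ in absolute value. In the second group its norm is at most $1/2$. Hence $\|U_k\|^2\le32hL\delta^2+1/4\le1$.

Flip the signs of the $n$ independent summands one at a time and apply Lemma C.2 at each flip. The two laws of $Y$ are within total variation distance $n/\sqrt{K!}\le T^2/\sqrt{K!}\le1/8$. The last inequality holds because $T\ge c_L$ is large.

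**Step 4: The optimal price drifts.** We have $\mathbb ED_t=\pm\kappa_tv$, where $0\le\kappa_t\le\kappa$ and $\kappa_t=\kappa$ in the holding phase. The centered process has independent increments. Its final mean squared norm is at most
$$\tfrac{25}4n\delta^2+64Mq\delta^2\le71n\delta^2=71\kappa^2K^2/n .$$
By Doob's maximal inequality, the event $\{\max_t\|D_t-\mathbb ED_t\|\le\kappa/10\}$ fails with probability at most $7100K^2/n\le1/16$.

Let $\Pi_\pm$ be the laws of the walk conditioned on this event. Conditioning adds at most $1/8$ to the distance in Step 3, so (c) holds. Also $\|D_t\|\le2\kappa\le1/(8q)$, so (a) holds and every $D_t$ is small. In the holding phase, $\pm(a_1+2b)\ge(1-\sqrt5/10)\kappa$. By (C.2), condition (b) holds with $\bar\gamma=1$.

**Step 5: Concatenation.** Begin with $L$ periods at $\theta^0$ and run $E$ epochs. After each epoch, use $h$ slots to reset $D$ to zero, at most $r$ coordinates at a time. The intermediate vectors remain small. Stay at $\theta^0$ after the last reset.

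The construction uses at most $3MhE\le\Upsilon$ changes and at most $L+4EH\le5EH\le T$ periods. Every resulting path satisfies Assumption 3. Since $EH\ge T/20$, Lemma C.1 and (C.4) give
$$R_T^*\ge cEH\kappa^2\ge c\,\Psi(\log T)^{-2/5}.$$
Together with (C.3), this proves the first statement.

**Step 6: Large changes at known times.** Let $r\ge2$ and $q\ge3$. Repeat the construction with $r-1$ in place of $r$ and with $\gamma_2^0=0$, omitting coordinate 2 from the refreshes. Then set
$$\alpha_{t,2}=(2-b_t)f_t,$$
where $f_t\in\{-1/8,1/8\}$ is deterministic and flips at the start of every slot. The change-points are now deterministic. Each change moves at most $r$ coordinates and has size at least $1/4$.

Coordinate 2 is strong, $\|\theta_t\|_1\le5$, and $|\gamma_2(\theta_t)|\le1/4$. Hence $\theta_t\in\Theta$.

In (C.1), the new coefficient adds the known term $2f_tz_{t,2}$ and replaces the reference price $z_t^\top\gamma^0$ by $z_t^\top\gamma^0+f_tz_{t,2}$. Since $|\gamma_2(\theta_t)-f_t|\le C\kappa$, the proof of Lemma C.1 applies with this reference price. Conditions (a)–(c) are unaffected. Replacing $r$ by $r-1\ge r/2$ changes the bound only by a constant factor. ∎
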